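# Well-posedness of the permutation problem for sparse filters: a proof by cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain methods for convolutive source separation recover the mixing filters only up to a permutation of the sources at each frequency. Benichoux, Sudhakar, Bimbot and Gribonval proved that $\ell^0$ minimization removes this ambiguity for $k$-sparse filters of prime length $L$, provided that $k/L$ is at most about $2/N^2$, where $N$ is the number of sources. Their proof combines an uncertainty principle with Hall's Marriage Theorem and an extremal estimate on bi-stochastic matrices. This note replaces the last two tools by the pigeonhole principle and the deletion of a common column. The resulting argument takes two paragraphs and needs only $N(2k-1)<L$. A short proof of the uncertainty principle is included.

**Key-words:** sparse filter, permutation ambiguity, $\ell^0$ minimization, uncertainty principle, pigeonhole principle.

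## 1 Introduction

A convolutive mixture of $N$ sources recorded by $M$ sensors is described by an $M\times N$ matrix of filters. When this matrix is estimated one frequency at a time, nothing forces the sources to be listed in the same order at all frequencies. If each filter consists of a few echoes, it is natural to look for the orderings that make the filters sparsest in time. This note gives a simple proof that this criterion identifies the true filters.

### 1.1 Setting and notations

A filter is a vector $u=(u[t])_{0\le t<L}\in\mathbb C^L$. Its discrete Fourier transform is
$$
\mathbf Fu[\omega]=\sum_t u[t]\,\zeta^{\omega t},\qquad \zeta=e^{-2\mathrm i\pi/L},\quad 0\le\omega<L .
$$
The number of nonzero entries of $u$ is $\|u\|_0$, and $u$ is *$k$-sparse* if $\|u\|_0\le k$. Throughout, $k\ge1$ is an integer.

For an $M\times N$ matrix of filters $\mathbf A=(a_{ij})$, put $\|\mathbf A\|_0=\sum_{ij}\|a_{ij}\|_0$. The $j$-th column is denoted $\mathbf A_j$, and its *value at frequency $\omega$* is the vector $(\mathbf Fa_{ij}[\omega])_i\in\mathbb C^M$. A column or a matrix is called $k$-sparse when each of its filters is.

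### 1.2 The permutation ambiguity

A matrix $\tilde{\mathbf A}$ is a *frequency permutation* of $\mathbf A$, written $\tilde{\mathbf A}\sim\mathbf A$, if there are permutations $\sigma_0,\dots,\sigma_{L-1}$ of $\{1,\dots,N\}$ such that
$$
\mathbf F\tilde a_{ij}[\omega]=\mathbf Fa_{i\sigma_\omega(j)}[\omega]\qquad\text{for all }i,j,\omega .
$$
It is a *global permutation* of $\mathbf A$, written $\tilde{\mathbf A}\equiv\mathbf A$, if the two matrices differ only by the order of their columns. As in [1], there is no scaling ambiguity.

### 1.3 Known guarantees based on sparsity

Benichoux, Sudhakar, Bimbot and Gribonval [1, Theorem 2] proved the guarantee restated below as Corollary 1. They form a bi-stochastic matrix from the counts $\sharp\{\omega:\sigma_\omega(j)=n\}$ and use Hall's theorem to find a transversal on which all its entries are large. They then apply Tao's uncertainty principle [2] along this transversal: each permuted filter is either equal to its partner or strictly less sparse. This dichotomy is kept here.

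The closest later work is that of Koka, Tsakiris, Muma and Béjar Haro on samples shuffled across channels [3, Theorem 1], [4, Theorem 1 and Corollary 2]. They apply the pigeonhole principle to one signal at a time, as is done below, and their condition for sparse signals corresponds in the worst case to $L\ge2kN$. Similar counting goes back to Rényi and Heppes, who recovered finite point sets from their projections [5, 6].

The theorems of [3, 4] concern pairwise distinct signals, and competitors whose signals all lie in the prescribed subspaces. Neither assumption is available in the problem of [1]. A row of $\mathbf A$ may contain repeated filters, and a competitor could a priori make some filters dense in order to make others sparser.

### 1.4 Main result

Theorem 1 gives the full conclusion of [1, Theorem 2] under the weaker hypothesis $N(2k-1)<L$. The idea added to the pigeonhole step is cancellation: a sparse column of $\tilde{\mathbf A}$ is a column of $\mathbf A$, and it can be deleted from both matrices. Cancellation within each row compares the $\ell^0$ norms. Cancellation of whole columns then gives uniqueness.

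### 1.5 Structure of the paper

Section 2 states the guarantee, and Section 3 presents the two lemmas behind it. Section 4 compares the argument with that of [1] and examines the hypotheses. The complete proof of Theorem 1 occupies Appendices A to C. Appendix D proves the side remarks of Section 4.

## 2 Theoretical guarantees

**Theorem 1.** *Let $\mathbf A$ be a $k$-sparse $M\times N$ matrix of filters of prime length $L$, with*
$$
N(2k-1)<L. \tag{1}
$$
*If $\tilde{\mathbf A}\sim\mathbf A$, then either $\tilde{\mathbf A}\equiv\mathbf A$ or $\|\tilde{\mathbf A}\|_0>\|\mathbf A\|_0$.*

Condition (1) holds whenever $k/L\le 1/(2N)$. The main theorem of [1] is therefore a special case.

**Corollary 1** ([1, Theorem 2]). *The same conclusion holds if (1) is replaced by*
$$
\frac kL\le\alpha(N):=\begin{cases}\dfrac{2}{N(N+2)}& N\text{ even},\\[2mm] \dfrac{2}{(N+1)^2}& N\text{ odd}.\end{cases}
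$$

Indeed, $N(N+2)\ge4N$ for even $N$, and $(N+1)^2\ge4N$ for all $N$. Thus $\alpha(N)\le1/(2N)$, with strict inequality for $N\ge3$.

## 3 Main elements of the proof of Theorem 1

### 3.1 Forgetting the permutations

The permutations $\sigma_\omega$ need not be tracked. The relation $\tilde{\mathbf A}\sim\mathbf A$ says exactly that, *at each frequency, the values of the columns of $\tilde{\mathbf A}$ and of $\mathbf A$ form the same multiset*. It is therefore preserved by two operations.

* **Restriction:** keep only the $i$-th row of both matrices.
* **Deletion:** if $\tilde{\mathbf A}_j=\mathbf A_n$, remove column $j$ from $\tilde{\mathbf A}$ and column $n$ from $\mathbf A$. At each frequency, this removes one copy of the same vector from two equal multisets.

### 3.2 The uncertainty principle

Primality enters only through the following classical fact, which is also used in [1].

**Lemma 1.** *Let $L$ be prime. If $u\in\mathbb C^L$ is nonzero, then $\mathbf Fu$ has fewer than $\|u\|_0$ zeros. In particular, two $k$-sparse filters whose transforms agree at $2k$ frequencies are equal.*

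This is Chebotarëv's theorem on roots of unity (see [7]), in the form found by Biró and by Tao [2]. The proof in Appendix C follows Frenkel [8], with a determinant in place of his descent argument.

### 3.3 The cancellation argument

**Lemma 2.** *Let $\mathbf A$ satisfy the hypotheses of Theorem 1, and let $\tilde{\mathbf A}\sim\mathbf A$. The columns of $\tilde{\mathbf A}$ can be paired one-to-one with those of $\mathbf A$ so that every $k$-sparse column of $\tilde{\mathbf A}$ equals its partner.*

The lemma is used twice. Applied to each row, it shows that $\|\tilde{\mathbf A}\|_0>\|\mathbf A\|_0$ unless $\tilde{\mathbf A}$ is $k$-sparse. Applied to the whole matrix, it shows that a $k$-sparse $\tilde{\mathbf A}$ is a global permutation of $\mathbf A$.

## 4 Discussion

### 4.1 Why is no matching theorem needed?

In [1], the pairing of the columns is chosen from the permutations $\sigma_\omega$ alone, and every pair is required to occur at many frequencies. This is a genuine matching problem. It is shown there that $2\alpha(N)L$ occurrences per pair is the most one can guarantee in general.

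Lemma 2 asks for less. A filter with more than $k$ nonzero entries is less sparse than *every* filter of $\mathbf A$, so any partner will do. A $k$-sparse column is *exactly* equal to a column of $\mathbf A$, so deleting the pair leaves all $L$ frequencies available for the next step. The pairs can thus be chosen greedily.

### 4.2 How much room is left in the bound?

**Lemma 3.** *Suppose that $L$ has a divisor $q$ with $2\le q\le N$. Then there are $1$-sparse $M\times N$ matrices with $\tilde{\mathbf A}\sim\mathbf A$, $\tilde{\mathbf A}\not\equiv\mathbf A$ and $\|\tilde{\mathbf A}\|_0=\|\mathbf A\|_0$.*

Taking $q=L$ shows that (1) is sharp for $k=1$. Moreover, for each $N\ge2$, Bertrand's postulate provides a prime $L$ with $N/2<L\le N$, and hence a counterexample with $k/L<2/N$. The best threshold on $k/L$ valid for all prime lengths therefore lies between $1/(2N)$ and $2/N$.

### 4.3 Must the filter length be prime?

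Replacing Lemma 1 by an inequality of Meshulam [9] gives a statement for every length. By Lemma 3, it is again sharp for $k=1$.

**Lemma 4.** *The conclusion of Theorem 1 holds for $k$-sparse matrices of filters of any length $L\ge2$, provided that $N(2k-1)<q$, where $q$ is the smallest prime factor of $L$.*

## 5 Conclusions

The well-posedness theorem of [1] follows from the uncertainty principle by counting and cancelling columns. This simpler argument also raises the admissible relative sparsity from order $1/N^2$ to order $1/N$, which is optimal for a threshold depending only on $N$. It does not address the scaling ambiguity or the efficient computation of the minimizer.

## Appendix A. Proof of Lemma 2

We use induction on $N$. If $\tilde{\mathbf A}$ has no $k$-sparse column, in particular if $N=0$, any pairing works. Otherwise, let $\tilde{\mathbf A}_j$ be $k$-sparse. At each of the $L$ frequencies, it has the same value as one of the $N$ columns of $\mathbf A$. Since $L>N(2k-1)$, some column $\mathbf A_n$ agrees with it at $2k$ frequencies. Lemma 1, applied to each entry, gives $\tilde{\mathbf A}_j=\mathbf A_n$. Pair these two columns and delete them. The remaining matrices are still related by $\sim$ (Section 3.1), and (1) holds with $N-1$ in place of $N$. The induction hypothesis pairs the remaining columns. ∎

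## Appendix B. Proof of Theorem 1

Apply Lemma 2 to each row separately, as restriction allows. This pairs the filters of $\tilde{\mathbf A}$ one-to-one with those of $\mathbf A$. Each $\tilde a_{ij}$ either equals its partner, or has more than $k$ nonzero entries while its partner has at most $k$. If the second case occurs at least once, summing over all filters gives $\|\tilde{\mathbf A}\|_0>\|\mathbf A\|_0$. If it never occurs, every column of $\tilde{\mathbf A}$ is $k$-sparse, and Lemma 2 applied to the whole matrix gives $\tilde{\mathbf A}\equiv\mathbf A$. ∎

## Appendix C. Proof of Lemma 1

Since $L$ is prime, the minimal polynomial of $\zeta$ is $1+x+\dots+x^{L-1}$, whose value at $1$ is $L$. Hence there is a ring homomorphism $\varphi:\mathbb Z[\zeta]\to\mathbb F_L$ with $\varphi(\zeta)=1$. We apply it to polynomials coefficientwise.

Let $T$ be the support of $u$ and $s=\sharp T$. Suppose that $\mathbf Fu$ vanishes on a set $\Omega$ of $s$ frequencies. Then $P=\prod_{\omega\in\Omega}(x-\zeta^\omega)$ divides $\sum_{t\in T}u[t]x^t$ in $\mathbb C[x]$. As $P$ is monic, we can divide in $\mathbb Z[\zeta][x]$:
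$$
x^t=Q_tP+R_t,\qquad \deg R_t<s,\quad t\in T .
$$
Then $\sum_tu[t]R_t=0$, so the $s\times s$ matrix of coefficients of the $R_t$ has determinant zero. So does its image under $\varphi$. Thus $\sum_tc_t\varphi(R_t)=0$ for some $c_t\in\mathbb F_L$, with $c_\tau\ne0$ for some $\tau\in T$. Since $\varphi(P)=(x-1)^s$, it follows that
$$
(x-1)^s\ \text{ divides }\ g=\sum_{t\in T}c_tx^t\quad\text{in }\mathbb F_L[x].
$$

The operator $x\frac{d}{dx}-t$ multiplies $x^n$ by $n-t$, and lowers the order of vanishing at $1$ by at most one. Applying these operators to $g$ for the $s-1$ elements $t\in T\setminus\{\tau\}$ leaves the monomial
$$
c_\tau\prod_{t\in T\setminus\{\tau\}}(\tau-t)\;x^\tau ,
$$
which must therefore vanish at $1$. But its coefficient is nonzero in $\mathbb F_L$, because $0<|\tau-t|<L$. This contradiction proves the first statement.

The second follows by applying the first to the difference of the two filters, which is $2k$-sparse. ∎

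## Appendix D. Proof of Lemmata 3 and 4

### D.1 Proof of Lemma 3

It is enough to build one row and repeat it $M$ times. Let $\eta=\zeta^{L/q}$, and let $\delta_t$ be the unit impulse at time $t$. For $1\le j\le q$ set
$$
a_{1j}=\eta^j\delta_0,\qquad \tilde a_{1j}=\eta^j\delta_{L/q},
$$
and let the other filters of the row be zero. At frequency $\omega$, the nonzero values are $(\eta^j)_{j\le q}$ and $(\eta^{j+\omega})_{j\le q}$. Both lists enumerate the $q$-th roots of unity, so $\tilde{\mathbf A}\sim\mathbf A$. The $\ell^0$ norms are equal, and $\tilde{\mathbf A}\not\equiv\mathbf A$ because the impulses occur at different times. ∎

### D.2 Proof of Lemma 4

Meshulam's theorem [9] states that if $d_1<d_2$ are consecutive divisors of $L$ and $d_1\le\|u\|_0\le d_2$, then
$$
\|\mathbf Fu\|_0\ge\frac{L}{d_1d_2}\,\big(d_1+d_2-\|u\|_0\big).
$$
Take $d_1=1$ and $d_2=q$, and note that $2k\le q$. The transform of a nonzero $2k$-sparse vector then has at most $(2k-1)L/q<L/N$ zeros. In Appendix A, the pigeonhole principle provides a column $\mathbf A_n$ that agrees with $\tilde{\mathbf A}_j$ on at least $L/N$ frequencies, so again $\tilde{\mathbf A}_j=\mathbf A_n$. The hypothesis persists when $N$ decreases, and the rest of Appendices A and B is unchanged. ∎
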